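# Sharp self-commutator bounds for the scaling factor in error bounds for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Let $M\in\mathbb C^{n\times n}$ be diagonalizable, with distinct eigenvalues at least $\delta$ apart. We determine how well the self-commutator $[M,M^*]$ controls the smallest condition number of an eigenvector matrix of $M$. This number is the scaling factor in Huhtanen's pole assignment bounds for GMRES. If $\|[M,M^*]\|\le t\delta^2$ with $t<\sqrt3/\pi$, it is bounded by a constant depending only on $t$. The threshold is exact: for fixed $t>\sqrt3/\pi$ the worst case is $(\pi t/\sqrt3)^{n/2+o(n)}$. If the Frobenius norm of $[M,M^*]$ is at most $\tau\delta^2$, the worst case over all dimensions is finite and equals $\exp((\pi/6+o(1))\tau^2)$ as $\tau\to\infty$. After a translation, our examples give well-conditioned linear systems for which GMRES needs scaling factors of these sizes at step $n-1$.*

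**AMS subject classifications:** 65F10, 65F35, 15A60.

**Keywords:** GMRES, self-commutator, eigenvector condition number, pole assignment.

## 1 Introduction

Consider GMRES [11] with zero initial guess for $Ax=b$, where $A\in\mathbb C^{n\times n}$. Write $\mathcal P_j(0)$ for the polynomials of degree at most $j$ that equal 1 at the origin. Huhtanen [8, Theorem 6] showed that the residual can be estimated with the eigenvalues of a feedback matrix. If $v\in\mathbb C^n$ is such that $M=A(I+bv^*)$ is invertible and has a diagonalization $M=X\Lambda X^{-1}$, then

$$\min_{p\in\mathcal P_j(0)}\|p(A)b\|\le\kappa_V(M)\min_{p\in\mathcal P_j(0)}\|p(\Lambda)\|\,\|b\|. \tag{1}$$

Here $\kappa_V(M)$ is the infimum of $\kappa(X)=\|X\|\|X^{-1}\|$ over all diagonalizations. A similar bound holds for $M=A+bv^*$.

Since $\kappa_V(M)$ is hard to optimize, [8] proposes making the self-commutator $[M,M^*]=MM^*-M^*M$ small instead. The justification is [8, Proposition 9], taken from [7]. If $\delta_j$ is the distance from the $j$th eigenvalue to the others, the optimal condition number in the Frobenius norm satisfies

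$$\kappa_{\mathcal F}(X)\le\sum_{j=1}^n\Big(1+\Big(\frac{n(n+1)}{12(n-1)}\Big)^{1/2}\frac{\|[M,M^*]\|_{\mathcal F}}{\delta_j^2}\Big)^{(n-1)/2}. \tag{2}$$

Let $\delta=\min_j\delta_j>0$. For a fixed positive value of $\tau=\|[M,M^*]\|_{\mathcal F}/\delta^2$, the right-hand side grows like $n^{(1/4+o(1))n}$. It therefore says little about large systems.

In this paper we find how far (2) can be improved in terms of $\delta$. The dimension can be removed altogether:

$$\kappa_V(M)\le\exp\Big(\frac\pi6\tau^2+O(1+\tau^{4/3})\Big), \tag{3}$$

and the constant $\pi/6$ is best possible. For $\kappa_{\mathcal F}$, which is never below $n$, one multiplies by $n$. In the spectral norm there is a threshold at

$$t_*=\sqrt3/\pi=0.5513\ldots.$$

The condition $\|[M,M^*]\|\le t\delta^2$ bounds $\kappa_V(M)$ independently of $n$ when $t<t_*$. When $t>t_*$ it allows exponential growth, at the exact rate $\sqrt{t/t_*}$ per dimension. See Theorems 3 and 8. Both upper bounds follow from a single inequality, Theorem 5.

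The closest earlier results are the following. Inequality (2) combines a bound by Smith [13], in terms of the departure from normality, with an inequality by Henrici [6]. Further bounds in terms of the departure from normality are in the book by Gil' [5, Chapter 6]. Converting them with Henrici's inequality again brings in the dimension. Kachkovskiy and Safarov [10], sharpening Lin's theorem, proved that $M$ lies within $O(\|[M,M^*]\|^{1/2})$ of a normal matrix, uniformly in $n$. By perturbation theory, this controls the conditioning of simple eigenvalues when $t$ is below a small unspecified constant. We do not use their theorem, and we know of no earlier form of the threshold, the rate, or (3).

There is an analogy with the density theorem of Seip and Wallstén [12]. That theorem concerns eigenvectors of the annihilation operator, whose self-commutator is $tI$, and its critical density is $1/(\pi t)$. For matrices, left and right eigenvectors both contribute, and the critical density doubles to $2/(\pi t)$. This equals the density $2/\sqrt3$ of the unit hexagonal lattice when $t=t_*$.

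Section 2 contains the upper bounds. In Section 3 we match them by assigning the poles of a weighted shift, and we transfer the examples to GMRES.

## 2 Upper bounds for the scaling factor

By scaling we may take $\delta=1$. Call $M$ *separated* if it is diagonalizable and its distinct eigenvalues $\lambda_i$ are at least 1 apart. Multiple eigenvalues are allowed. We write $P_i$ for the spectral projectors and $C=[M,M^*]$. The matrix $C$ is Hermitian, has trace zero, and does not change when $M$ is translated.

Always $\|P_i\|\le\kappa_V(M)$. We begin with a converse that does not involve $n$. Its proof averages against a positive kernel, as in the inequalities of Ingham [9].

**Lemma 1** *If $M$ is separated and $\|C\|\le1$, then $\kappa_V(M)\le11\max_i\|P_i\|$.*

Proof. Let $X=[X_1\ X_2\ \cdots]$, where the columns of $X_j$ are an orthonormal basis of $\ker(M-\lambda_j)$. Choose vectors $x_j$ in these eigenspaces with $\sum\|x_j\|^2=1$ and $\|\sum x_j\|=\|X\|$. Put $u_j=(M-\lambda_j)^*x_j$. Since $(M-\lambda_i)(M-\lambda_j)^*=C+(M-\lambda_j)^*(M-\lambda_i)$,

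$$u_i^*u_j=x_i^*Cx_j-|\lambda_i-\lambda_j|^2x_i^*x_j. \tag{4}$$

Regard the eigenvalues as points of $\mathbb R^2$, and for $\xi\in\mathbb R^2$ set

$$x(\xi)=\sum_je^{\mathrm i\xi\cdot\lambda_j}x_j,\qquad u(\xi)=\sum_je^{\mathrm i\xi\cdot\lambda_j}u_j,\qquad f(\xi)=\|x(\xi)\|^2.$$

Then $0\le f\le f(0)=\|X\|^2$, and (4) gives

$$-\Delta f(\xi)=x(\xi)^*Cx(\xi)-\|u(\xi)\|^2\le f(0).$$

Hence $f+f(0)|\xi|^2/4$ is subharmonic, and the mean of $f$ on the circle $|\xi|=\rho$ is at least $f(0)(1-\rho^2/4)$.

Let $B$ be the disc of radius $1/2$ about the origin, and define the radial function

$$\phi(\xi)=\pi^{-3}\Big|\int_Be^{\mathrm i\xi\cdot a}\,da\Big|^2.$$

By Plancherel's theorem, $\int e^{\mathrm i\xi\cdot\lambda}\phi(\xi)\,d\xi=|B\cap(B+\lambda)|/|B|$. This vanishes for $|\lambda|\ge1$, so $\int f\phi=\sum\|x_j\|^2=1$. For $|\xi|\le2$, the inequality $\cos s\ge1-s^2/2$ gives $\int_B\cos(\xi\cdot a)\,da\ge7\pi/32$. Therefore

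$$1\ge\frac{49}{1024\pi}f(0)\int_{|\xi|\le2}\Big(1-\frac{|\xi|^2}4\Big)d\xi=\frac{49}{512}\|X\|^2,$$

and $\|X\|^2\le11$.

In the same way $\|Y\|^2\le11$, where $Y=[Y_1\ Y_2\ \cdots]$ is built from the corresponding eigenspaces of $M^*$. The matrix $Y^*X$ is block diagonal and $P_i=X_i(Y_i^*X_i)^{-1}Y_i^*$. Thus $X^{-1}=(Y^*X)^{-1}Y^*$ has norm at most $\sqrt{11}\max_i\|P_i\|$. $\square$

Next we bound the projectors by examining a maximum point of a weighted resolvent norm. The weight is of the kind used by Berndtsson and Ortega Cerdà [1] in interpolation theory.

**Lemma 2** *Let $M$ be diagonalizable, and suppose that every closed disc of radius $L>0$ contains at most $N$ distinct eigenvalues. If $\beta=N\|C\|/(2L^2)<1$, then*

$$\|P_i\|\le\frac{1.43\sqrt N}{1-\sqrt\beta}\prod_{j\ne i}\max\Big\{1,\frac L{|\lambda_i-\lambda_j|}\Big\}.$$

Proof. Let $\omega(r)=re^{(1-r^2)/2}$ for $0\le r\le1$ and $\omega(r)=1$ for $r\ge1$. For all $r\ge0$ we have $re^{(1-r^2)/2}\le\omega(r)\le1$ and $\omega(r)\ge\min\{r,1\}$. With $r_j=|z-\lambda_j|/L$, put

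$$F(z)=\|(z-M)^{-1}\|\prod_j\omega(r_j).$$

The resolvent has simple poles, so $F$ extends continuously to $\mathbb C$, and

$$F(\lambda_i)\ge\frac{\sqrt e}L\|P_i\|\prod_{j\ne i}\min\Big\{1,\frac{|\lambda_i-\lambda_j|}L\Big\}. \tag{5}$$

As $F$ vanishes at infinity, it attains a maximum $F_0>0$. After translating $M$, we may assume that it does so at $z=0$.

Let $\mathcal I=\{j:|\lambda_j|\le L\}$ and $\alpha=N/L^2$. Define the entire function

$$q(z)=\prod_{j\in\mathcal I}\frac{z-\lambda_j}L\exp\frac{L^2-|\lambda_j|^2+2\bar\lambda_jz}{2L^2}=q_0+q_1z+\cdots.$$

Its modulus is

$$|q(z)|=e^{|\mathcal I||z|^2/(2L^2)}\prod_{j\in\mathcal I}r_je^{(1-r_j^2)/2}\le e^{\alpha|z|^2/2}. \tag{6}$$

So $|q_0|\le1$, and Cauchy's estimate on $|z|=\alpha^{-1/2}$ gives $|q_1|\le\sqrt{e\alpha}$. The function

$$\Phi(z)=F_0^{-1}q(z)(z-M)^{-1}=\Phi_0+z\Phi_1+z^2\Phi_2+\cdots$$

is holomorphic near 0. There $\omega(r_j)=1$ for $j\notin\mathcal I$. Hence the equality in (6) and the maximality of $F_0$ give

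$$\|\Phi_0\|=1,\qquad\|\Phi(z)\|^2\le e^{\alpha|z|^2}\quad\text{for small }|z|.$$

Choose unit vectors $x,y$ with $\Phi_0y=x$ and $\Phi_0^*x=y$, and put $a=\Phi_1y$ and $d=\Phi_1^*x$. On the circle $|z|=\rho$ we have $\bar z=\rho^2/z$. The coefficients of $z^0$ and $z^1$ in $\Phi(z)(y+\bar zd)$ are then $x+\rho^2\Phi_1d$ and $a+\rho^2\Phi_2d$. Taking the mean of the squared norm over the circle and using Parseval's identity, we get

$$1+\rho^2(2\|d\|^2+\|a\|^2)+O(\rho^4)\le e^{\alpha\rho^2}(1+\rho^2\|d\|^2).$$

Letting $\rho\to0$ gives $\|a\|^2+\|d\|^2\le\alpha$. In particular,

$$\min\{\|a\|,\|d\|\}\le\sqrt{\alpha/2}. \tag{7}$$

Now compare coefficients in $(z-M)\Phi(z)=\Phi(z)(z-M)=F_0^{-1}q(z)I$. The constant terms show that $\|Mx\|$ and $\|M^*y\|$ are at most $1/F_0$. Since $\|M^*w\|^2-\|Mw\|^2=w^*Cw$ for every $w$, both $\|M^*x\|$ and $\|My\|$ are at most $\|C\|^{1/2}+1/F_0$. The linear terms give two expressions for $x^*\Phi_0y=1$:

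$$1=(M^*x)^*a+\frac{q_1}{F_0}x^*y=d^*My+\frac{q_1}{F_0}x^*y.$$

We use the one that contains the shorter of $a$ and $d$. By (7),

$$1\le\sqrt\beta+\frac{\sqrt{\alpha/2}+\sqrt{e\alpha}}{F_0}.$$

This bounds $F_0$. The claim follows from (5), because $1+(2e)^{-1/2}<1.43$. $\square$

The factor 2 in (7) is the doubling of the critical density mentioned in the introduction. To count eigenvalues we use Oler's packing inequality, see [4]. It states that a compact convex plane set of area $a$ and perimeter $p$ contains at most $2a/\sqrt3+p/2+1$ points with mutual distances at least 1.

**Theorem 3** *Let $M$ be separated. If $\|C\|\le(1-\eta)t_*$ with $0<\eta<1$, then*

$$\kappa_V(M)\le e^{44/\eta^2}.$$

*If $\|C\|<1/2$, then also $\kappa_V(M)\le16/(1-\sqrt{2\|C\|})$.*

Proof. For the second claim use Lemmas 1 and 2 with $N=1$, and let $L$ increase to $1/2$.

For the first, take $L=3/\eta$. By Oler's inequality we may choose $N\le2L^2/t_*+4L\le5L^2$. Then

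$$\beta\le1-\eta+2t_*/L\le1-\eta/2,$$

so $1-\sqrt\beta\ge\eta/4$. Let $1\le d_1\le d_2\le\cdots$ be the distances from $\lambda_i$ to the other distinct eigenvalues. Discs of radius $1/2$ about the eigenvalues do not overlap, so $j+1\le(2d_j+1)^2$, and thus $j\le8d_j^2$. Consequently

$$\prod_j\max\{1,L^2/d_j^2\}\le\max_{k\ge0}\frac{(8L^2)^k}{k!}\le e^{8L^2}.$$

Lemmas 1 and 2 now give $\kappa_V(M)\le430\,\eta^{-2}e^{36/\eta^2}\le e^{44/\eta^2}$. $\square$

A matrix above the threshold can be brought below it by a similarity, and we need a sharp estimate of the cost. Let $s_k$ be the sum of the $k$ algebraically largest eigenvalues of $C$, and put

$$m_k=\min\{k,n-k\}.$$

Reducing nonnormality by decreasing the Frobenius norm in a similarity class is a classical idea, see Eberlein [3]. Penalized versions are used by Bürgisser et al. [2]. The penalty below is chosen so that each ratio of consecutive singular values can be estimated separately.

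**Lemma 4** *For every $M\in\mathbb C^{n\times n}$ and $\theta>0$ there is an invertible $G$ such that the self-commutator $C'$ of $M'=G^{-1}MG$ satisfies $\|C'\|\le\theta$, and*

$$\kappa(G)^2\le\prod_{k=1}^{n-1}\max\Big\{1,\frac{s_k}{\theta m_k}\Big\}.$$

Proof. Put $\ell(G)=\sum_i|\log\sigma_i(G)|$, where $\sigma_1\ge\dots\ge\sigma_n$ are the singular values. Then $\ell(G)$ is the sum of $\max_{0\le k\le n}\log(\sigma_1\cdots\sigma_k)$ evaluated at $G$ and at $G^{-1}$. The products $\sigma_1\cdots\sigma_k$ are submultiplicative, so $\ell(G_1G_2)\le\ell(G_1)+\ell(G_2)$.

The function

$$J(G)=\|G^{-1}MG\|_{\mathcal F}^2+2\theta\,\ell(G)$$

has compact sublevel sets in the group of invertible matrices. Let $G$ be a minimizer. For Hermitian $Z$,

$$\frac d{d\epsilon}\Big|_{\epsilon=0}\|e^{-\epsilon Z}M'e^{\epsilon Z}\|_{\mathcal F}^2=-2\operatorname{tr}(ZC'). \tag{8}$$

If $Z=uu^*$ with $\|u\|=1$, then $\ell(Ge^{\epsilon Z})\le\ell(G)+|\epsilon|$. Minimality gives $|u^*C'u|\le\theta$, so $\|C'\|\le\theta$.

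After unitary similarities of $M$ and $M'$ we may assume that $G=\operatorname{diag}(g_1,\dots,g_n)$ with $g_1\ge\dots\ge g_n>0$. Fix $k$ with $\rho=g_k/g_{k+1}>1$, and let $\Pi$ be the orthogonal projector onto the first $k$ coordinates. Then $g_k>1$ or $g_{k+1}<1$.

If $g_k>1$, then $\ell(Ge^{\epsilon\Pi})=\ell(G)+k\epsilon$ for small $\epsilon$ of either sign, and (8) gives $\operatorname{tr}(\Pi C')=\theta k$. If $g_{k+1}<1$, the same argument with $Z=I-\Pi$, together with $\operatorname{tr}C'=0$, gives $\operatorname{tr}(\Pi C')=\theta(n-k)$. In either case $\operatorname{tr}(\Pi C')\ge\theta m_k$.

Since $M_{ij}=(g_i/g_j)M'_{ij}$, Ky Fan's maximum principle yields

$$s_k\ge\operatorname{tr}(\Pi C)=\sum_{i\le k<j}\big(|M_{ij}|^2-|M_{ji}|^2\big)\ge\rho^2\sum_{i\le k<j}\big(|M'_{ij}|^2-|M'_{ji}|^2\big)\ge\rho^2\theta m_k.$$

Finally, $\kappa(G)=\prod_kg_k/g_{k+1}$. $\square$

**Theorem 5** *If $M\in\mathbb C^{n\times n}$ is separated, then for every $0<\eta<1$*

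$$\kappa_V(M)\le e^{44/\eta^2}\prod_{k=1}^{n-1}\max\Big\{1,\frac{s_k}{(1-\eta)t_*m_k}\Big\}^{1/2}. \tag{9}$$

Proof. Apply Lemma 4 with $\theta=(1-\eta)t_*$ and Theorem 3 to $M'$. Then use $\kappa_V(M)\le\kappa(G)\kappa_V(M')$. $\square$

Let $K_n(t)$ be the supremum of $\kappa_V(M)$ over separated $n\times n$ matrices with $\|C\|\le t$. Let $K_{\mathcal F}(\tau)$ be its supremum over separated matrices of *all* sizes with $\|C\|_{\mathcal F}\le\tau$.

**Corollary 6** *For $t\ge t_*$ and $\tau>0$, with absolute implied constants,*

$$\log K_n(t)\le\frac{n-1}2\log\frac t{t_*}+O(n^{2/3}),\qquad\log K_{\mathcal F}(\tau)\le\frac\pi6\tau^2+O(1+\tau^{4/3}).$$

Proof. We may assume $n\ge2$. Since $\operatorname{tr}C=0$, the number $s_k$ is also the sum of the $n-k$ largest eigenvalues of $-C$. Thus $s_k\le\|C\|m_k$, and the first claim is (9) with $\eta=n^{-1/3}$.

For the second claim we need an inequality of Hardy type. Let $h$ be bounded, nondecreasing, concave and piecewise linear on $[0,\infty)$, with $h(0)=0$. Then

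$$\sum_{k\ge1}\log^+\frac{h(k)}k\le\frac1\pi\int_0^\infty h'(x)^2\,dx. \tag{10}$$

This is trivial if $h(x)\le x$ everywhere. Otherwise $h(x)>x$ exactly on an interval $(0,a)$, and $h(a)=a$. As $h(x)/x$ is nonincreasing, the sum is at most

$$\int_0^a\log\frac{h(x)}x\,dx=a-\int_0^a\log\frac a{h(x)}\,dx.$$

Now (10) follows from the arithmetic-geometric mean inequality:

$$\int_0^a\Big(\frac{h'^2}\pi+\log\frac ah\Big)dx\ge\frac2{\sqrt\pi}\int_0^ah'\sqrt{\log\frac ah}\,dx=\frac2{\sqrt\pi}\int_0^a\sqrt{\log\frac au}\,du=a.$$

Put $\theta=(1-\eta)t_*$ and split $C=C_+-C_-$ into its positive and negative parts. Let $h_\pm(k)$ be the sum of the $k$ largest eigenvalues of $C_\pm/\theta$, interpolated linearly and kept constant beyond $n$. Then $s_k\le\theta h_+(k)$ and $s_k\le\theta h_-(n-k)$. Also $\int h_+'^2+\int h_-'^2=\|C\|_{\mathcal F}^2/\theta^2$. By (9) and (10),

$$\log\kappa_V(M)\le\frac{44}{\eta^2}+\frac{\tau^2}{2\pi\theta^2}=\frac{44}{\eta^2}+\frac{\pi\tau^2}{6(1-\eta)^2}.$$

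Take $\eta=\min\{1/2,\tau^{-2/3}\}$. $\square$

Applied to $M/\delta$, each of these estimates can be inserted in (1). For instance, if $\|[M,M^*]\|\le\delta^2/8$, then (1) holds with the factor 32 in every dimension.

## 3 Pole assignment for lower bounds

The extremal matrices come from weighted shifts

$$S=\sum_{l=1}^{n-1}w_le_{l+1}e_l^*,\qquad[S,S^*]=\operatorname{diag}(w_{l-1}^2-w_l^2)_{l=1}^n, \tag{11}$$

where $w_1,\dots,w_{n-1}>0$ and $w_0=w_n=0$. The weights determine the self-commutator, but all the eigenvalues are zero. We shall move the eigenvalues to a nearly optimal packing by a perturbation that hardly changes the self-commutator.

First we choose the poles. Let $R$ be a large integer and $\nu=\lfloor\sqrt R\rfloor$. Let $\Sigma$ consist of those points of the lattice $\mathbb Z+e^{\mathrm i\pi/3}\mathbb Z$ that lie in the sector $|z|\le R$, $0\le\arg z\le2\pi/\nu$, at distance at least 1 from its two bounding rays. The poles are the origin together with the $\nu$ rotations of $\Sigma$ by multiples of $2\pi/\nu$. They are at least 1 apart. Denote their number by $n=n(R)$, and order them so that

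$$|\lambda_1|\ge\dots\ge|\lambda_{n-1}|>\lambda_n=0.$$

A lattice cell has area $\sqrt3/2$, and each sector has perimeter $O(R)$. So the number of poles in $|z|\le r$ is $2r^2/t_*+O(R^{3/2})$, uniformly for $0\le r\le R$. It follows that $n\sim2R^2/t_*$ and that

$$|\lambda_i|^2\le\tfrac12t_*(n-i+D)\quad\text{for all }i,\text{ with some }0<D=o(n).$$

The numbers $\log(1+D/(n-i))$ increase with $i$. Since $\log(1+x)\le\sqrt x$, their mean over $1\le i\le n-1$ is at most $2\sqrt{D/(n-1)}$. The same bound then holds for their mean over $1\le i\le k$. Hence, with $\mu=\exp(2\sqrt{D/(n-1)})\to1$,

$$\prod_{i=1}^k|\lambda_i|^2\le(\mu t_*)^k\prod_{i=1}^k\frac{n-i}2,\qquad1\le k\le n-1. \tag{12}$$

**Lemma 7** *Fix $\theta>t_*$. For each $n=n(R)$ let weights be given with $\theta m_l\le w_l^2\le\theta n$. Then there are upper triangular matrices $E$ such that $M=S+E$ has the eigenvalues $\lambda_1,\dots,\lambda_n$ and*

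$$\|[M,M^*]-[S,S^*]\|_{\mathcal F}\to0\quad\text{as }R\to\infty.$$

*The spectral projector $P$ of $M$ at zero satisfies*

$$\|P\|\ge\gamma:=\frac{w_1\cdots w_{n-1}}{|\lambda_1\cdots\lambda_{n-1}|}\ge\prod_{l=1}^{n-1}\Big(\frac{w_l^2}{\mu t_*m_l}\Big)^{1/2}. \tag{13}$$

Proof. The required characteristic polynomial is

$$\chi(z)=z\prod_{\lambda\in\Sigma}(z^\nu-\lambda^\nu)=z^n+\sum_{k=1}^{n-1}c_kz^{n-k}.$$

Here $c_k=0$ unless $\nu$ divides $k$. In that case $c_k$ is a sum of at most $n^{k/\nu}$ terms, each of modulus at most $|\lambda_1\cdots\lambda_k|$.

For $1\le k\le n$ define the nested intervals of indices

$$I_k=\{a_k,\dots,a_k+k-1\},\qquad a_k=1+\lfloor(n-k)/2\rfloor.$$

Let $W_k$ be the product of the $w_l$ with $l,l+1\in I_k$. Passing from $I_i$ to $I_{i+1}$ adds one weight $w_l$, and its index has $m_l=\lceil(n-i)/2\rceil$. Therefore

$$W_k^2\ge\theta^{k-1}\prod_{i=1}^{k-1}\frac{n-i}2,\qquad\prod_{l=1}^{n-1}m_l\ge\prod_{i=1}^{n-1}\frac{n-i}2. \tag{14}$$

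Set

$$E=-\sum_{k=\nu}^{n-1}\frac{c_k}{W_k}\,e_{a_k}e_{a_k+k-1}^*.$$

The matrix $M=S+E$ is upper Hessenberg. In a nonzero term of the permutation expansion of $\det(z-M)$, each nontrivial cycle therefore runs through an interval of indices and uses one entry of $E$. That interval must be some $I_k$, and the cycle contributes the factor $c_k$. Since the intervals are nested, a permutation contains at most one such cycle. Thus $\det(z-M)=\chi(z)$.

Fix $\rho$ with $\sqrt{t_*/\theta}<\rho<1$. We have $|\lambda_k|\le R$ and $n^{1/\nu}\to1$. So, for large $R$, (12) and (14) give

$$\frac{|c_k|}{W_k}\le R\,n^{k/\nu}\Big(\frac{\mu t_*}\theta\Big)^{(k-1)/2}\le2R\rho^{k-1}\quad\text{for all }k.$$

Summing over $k\ge\nu$ yields $\|E\|_{\mathcal F}=O(R\rho^\nu)$. As $\|S\|=O(R)$,

$$\|[M,M^*]-[S,S^*]\|_{\mathcal F}\le4\|S\|\|E\|_{\mathcal F}+2\|E\|_{\mathcal F}^2\to0.$$

Finally, $q(z)=\chi(z)/z$ is monic of degree $n-1$, so the Hessenberg form gives $e_n^*q(M)e_1=w_1\cdots w_{n-1}$. On the other hand, $q(M)=q(0)P$. This proves $\|P\|\ge\gamma$. The second inequality in (13) follows from (12) and (14). $\square$

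It remains to choose the weights.

EXAMPLE 1. Let $t>\theta>t_*$ and take $w_l^2=\theta m_l$. By (11), $\|[S,S^*]\|=\theta$. For large $R$ the matrix $M$ of Lemma 7 is therefore separated, with

$$\|[M,M^*]\|\le t,\qquad\gamma\ge\Big(\frac\theta{\mu t_*}\Big)^{(n-1)/2}.$$

EXAMPLE 2. For the Frobenius norm we use the function that gives equality in the arithmetic-geometric mean step for (10). Define $h$ on $[0,1]$ by $h(0)=0$ and

$$h(x)=e^{-s^2}\quad\text{when}\quad x=\frac2{\sqrt\pi}\int_s^\infty e^{-u^2}du,\qquad s\ge0.$$

Then $h'(x)=\sqrt\pi\,s$. So $h$ is increasing and concave, and $x\le h(x)\le1$. Since $\int_0^1s^2\,dx=1/2$,

$$\int_0^1h'^2\,dx=\frac\pi2,\qquad\int_0^1\log\frac{h(x)}x\,dx=\frac12.$$

Fix $\theta>t_*$ and take $w_l^2=\frac12\theta n\,h(x_l)$ with $x_l=2m_l/n$. These weights are admissible in Lemma 7. By (11) and the Cauchy–Schwarz inequality on each interval $[l-1,l]$, we have $\|[S,S^*]\|_{\mathcal F}^2\le\theta^2n\int_0^1h'^2$. For large $R$ also $\mu t_*\le\theta$. Hence

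$$\|[M,M^*]\|_{\mathcal F}\le\theta\sqrt{\pi n/2}+o(1),\qquad\log\gamma\ge\frac12\sum_{l=1}^{n-1}\log\frac{h(x_l)}{x_l}=\Big(\frac14+o(1)\Big)n.$$

The last step uses Riemann sums of a monotone integrable function.

Together with Section 2, these examples give the main result.

**Theorem 8** *If $0\le t<\sqrt3/\pi$, then $\sup_nK_n(t)<\infty$. If $t\ge\sqrt3/\pi$, then*

$$\lim_{n\to\infty}K_n(t)^{1/n}=\Big(\frac{\pi t}{\sqrt3}\Big)^{1/2}.$$

*Moreover, $K_{\mathcal F}(\tau)$ is finite for every $\tau>0$, and*

$$\lim_{\tau\to\infty}\frac{\log K_{\mathcal F}(\tau)}{\tau^2}=\frac\pi6.$$

*The same holds if only matrices with simple eigenvalues are admitted.*

Proof. The upper bounds are Theorem 3 and Corollary 6. For $t=t_*$ the lower bound is trivial.

Let $t>\theta>t_*$. Since $n(R)\sim2R^2/t_*$, for each large dimension $n'$ we can choose $R$ with $n(R)\le n'$ and $n(R)/n'\to1$. Enlarge the matrix of Example 1 to size $n'$ by a direct sum with a diagonal matrix whose entries are distant and well separated. This changes neither $\|P\|$ nor the norm of the self-commutator. Thus $\liminf K_n(t)^{1/n}\ge\sqrt{\theta/t_*}$, and we let $\theta$ increase to $t$.

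Similarly, fix $\theta>t_*$. For large $\tau$ choose $R$ with $\theta\sqrt{\pi n(R)/2}\le\tau-1$ and $n(R)\sim2\tau^2/(\pi\theta^2)$. Example 2 gives

$$\liminf_{\tau\to\infty}\tau^{-2}\log K_{\mathcal F}(\tau)\ge\frac1{2\pi\theta^2}.$$

This tends to $\pi/6$ as $\theta$ decreases to $t_*$. $\square$

A large $\kappa_V$ does not by itself mean that GMRES is slower than the eigenvalues predict. One might therefore hope for a better factor in (1) by avoiding eigenvectors. The same examples rule this out.

**Corollary 9** *Let $M$ and $\gamma$ be as in Lemma 7, and put $\zeta=2\|M\|$, $A=\zeta I+M$ and $b=e_1$. Then $A$ is separated, $[A,A^*]=[M,M^*]$ and $\kappa(A)\le3$. If $\Lambda$ is the diagonal matrix of eigenvalues of $A$, then*

$$\min_{p\in\mathcal P_{n-1}(0)}\|p(A)b\|\ge\frac\gamma2\min_{p\in\mathcal P_{n-1}(0)}\|p(\Lambda)\|>0.$$

Proof. We have $\|A\|\le3\zeta/2$ and $\|A^{-1}\|\le2/\zeta$. For $p\in\mathcal P_{n-1}(0)$, the matrix $A^{-1}p(A)-A^{-1}$ is a polynomial in $A$ of degree at most $n-2$. Its $(n,1)$ entry vanishes because $A$ is Hessenberg. By Cramer's rule,

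$$|e_n^*A^{-1}p(A)e_1|=|e_n^*A^{-1}e_1|=\frac{w_1\cdots w_{n-1}}{\zeta\prod_{i<n}|\zeta+\lambda_i|}.$$

Therefore

$$\|p(A)b\|\ge\frac\gamma2\prod_{i<n}\frac{|\lambda_i|}{|\zeta+\lambda_i|}.$$

The last product equals $\|p_0(\Lambda)\|$ for $p_0(z)=\prod_{i<n}(1-z/(\zeta+\lambda_i))$, which belongs to $\mathcal P_{n-1}(0)$. The minimum of $\|p(\Lambda)\|$ is positive because $A$ has $n$ distinct eigenvalues. $\square$

Suppose that a factor can replace $\kappa_V(M)$ in (1) for all systems and all steps, and that it depends only on $n$ and $t$, or only on $\tau$. Taking $v=0$ in Corollary 9 shows that it must grow as fast as in Theorem 8, in the first case along the dimensions $n(R)$.

## 4 Conclusions

We have determined what a small self-commutator guarantees about the eigenvectors of a diagonalizable matrix with eigenvalue gap $\delta$. In the Frobenius norm, the dimension-dependent bound (2) can be replaced by (3), with the optimal constant $\pi/6$. In the spectral norm, a bound independent of the dimension holds below $\sqrt3\,\delta^2/\pi$ and fails exponentially above it. For the choice of feedback proposed in [8], this means that the self-commutator is a valid certificate in large dimensions, provided that it is measured against $\delta^2$.

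These are worst-case results about a given feedback matrix. They do not say which feedback is best for a particular system. At the threshold itself we have shown only that $K_n(t_*)\le e^{O(n^{2/3})}$, and we do not know whether $K_n(t_*)$ is bounded.
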